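# Towards a Simpler Analysis of Learnware with Unseen Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yan, Zhao, and Zhou (2021) showed that a job selector trained from learnware specifications and unlabeled data has small excess risk, even when part of the user's job is missing from the market. Bounds of this kind are normally derived from symmetrization, the contraction lemma, and the convergence theory of conditional gradient methods. In this paper, we give a short proof of their excess risk theorem that uses none of these tools. The key observation is that the maximizer of an increasing loss responds monotonically to one more sample. This reduces the nonlinear part of the risk to the variance of a kernel mean. The only result we import is McDiarmid's inequality, applied once. The proof gives explicit constants and removes the number of uploaded jobs from one term of the bound.

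## 1 Introduction

A learnware market (Zhou 2016) stores trained models together with specifications, so that they can be reused while their training data stay private. Wu et al. (2020) proposed the reduced kernel mean embedding (RKME) as such a specification. Zhang et al. (2021) then considered users whose job is only partly covered by the market. They train a selector that either sends a sample to one of the $C$ uploaded models or declares it unseen. Their main result, Theorem 1, bounds the selector's excess risk by

$$O\big((C+1)(N^{-1/2}+N_t^{-1/2})+M^{-1/2}\big), \tag{1}$$

where $N$, $N_t$ and $M$ are the sizes of a developer's dataset, the user's dataset and a specification.

The main difficulty behind (1) is to control a Lipschitz loss uniformly over a ball of possibly infinite dimension. The simplest treatment we know introduces a ghost sample, attaches a random sign to each point, and removes the loss one point at a time by the contraction lemma. The other errors in the problem are just distances between kernel means. Can the nonlinear error be reduced to such a distance directly?

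In this paper, we show that it can. Adding a linear function makes the loss increasing, and a one-line comparison of two maximizers then does the work of both symmetrization and contraction. The passage from raw data to specification to mimic data is handled by a variance identity and one recursion. Appendix A contains the entire proof.

## 2 Preliminary

This section fixes notation and records the two probabilistic facts we use.

**Kernel Mean Embedding.** Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le1$. Let $\mathcal H$ be its RKHS, which as usual is taken to be separable, and write $\phi(x)=k(x,\cdot)$. For a distribution $Q$, put $Qh=\mathbb E_{x\sim Q}h(x)$. The kernel mean embedding (KME) $\mu_Q=\mathbb E_{x\sim Q}\phi(x)$ satisfies $Qg=\langle g,\mu_Q\rangle$ for $g\in\mathcal H$.

For i.i.d. $x_1,x_2,\dots\sim Q$ and integers $m,n\ge0$, the bias-variance decomposition reads

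$$\mathbb E\Big\|\sum_{j\le m}\phi(x_j)-n\mu_Q\Big\|^2=m\big(\mathbb E\,k(x_1,x_1)-\|\mu_Q\|^2\big)+(m-n)^2\|\mu_Q\|^2. \tag{2}$$

The right side is at most $n$ when $m=n$. Its average over $m\sim\mathrm{Poisson}(n)$ is also at most $n$, since $m$ and $(m-n)^2$ then both have mean $n$.

**Reduced Kernel Mean Embedding.** The RKME of size $M$ of an empirical KME $\widehat\mu$ is an element $\widetilde\mu=\sum_{j\le M}\beta_j\phi(z_j)$ that minimizes $\|\widetilde\mu-\widehat\mu\|$ over $\beta_j\in\mathbb R$ and $z_j\in\mathcal X$.

**Bounded Differences** (McDiarmid 1989). Let $Z$ be a function of independent variables that changes by at most $c_j$ when only the $j$-th variable is changed. With probability at least $1-\delta$,

$$Z\le\mathbb EZ+\sqrt{\tfrac12\log(1/\delta)\textstyle\sum_jc_j^2}. \tag{3}$$

## 3 Problem Setup

This section restates the setting and the selector of Zhang et al. (2021). Only feature distributions matter, and all raw samples are drawn independently.

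**Uploading Stage.** Developer $i\in[C]$ holds a dataset $D_i$ of $N$ points from $P_i$. We write $\mu_i$ for the KME of $P_i$, $\widehat\mu_i$ for the empirical KME of $D_i$, and $\widetilde\mu_i$ for the uploaded RKME of size $M$.

**Deploying Stage.** The user holds $N_t$ points from $P$, with empirical distribution $\widehat P$. The unseen job has label $\mathsf u$ and distribution $P_{\mathsf u}$.

**Assumption 1** (unseen-job assumption)**.** $P=\sum_{i=1}^Cw_iP_i+w_{\mathsf u}P_{\mathsf u}$, with nonnegative weights that sum to one.

As in the original theorem, the weights are known. Their estimation is the subject of a separate result of Zhang et al. (2021), which we do not revisit.

From each $\widetilde\mu_i$, the user generates $T_i\ge M$ mimic points by kernel herding (Chen, Welling, and Smola 2010; Wu et al. 2020):

$$\widetilde x_s\in\arg\max_{x\in\mathcal X}\Big\{\widetilde\mu_i(x)-\frac1s\sum_{j<s}k(\widetilde x_j,x)\Big\},\qquad s=1,\dots,T_i. \tag{4}$$

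Let $\bar P_i$ be their empirical distribution and $\bar\mu_i$ its KME.

**Job Selector.** Let $\mathcal I=[C]\cup\{\mathsf u\}$ and $\mathcal G=\{g\in\mathcal H:\|g\|\le B\}$. Functions in $\mathcal G$ take values in $[-B,B]$. A selector is a tuple $\mathbf g\in\mathcal G^{\mathcal I}$, evaluated by the one-versus-rest loss

$$L_\Psi(\mathbf g,i)=\psi(g_i)+\sum_{j\ne i}\psi(-g_j),\qquad\text{where }\ \psi(z)-\psi(-z)=-z.$$

Its expected and empirical risks are

$$R_\Psi(\mathbf g)=\sum_{i\in\mathcal I}w_iP_iL_\Psi(\mathbf g,i),$$

$$\widehat R_\Psi(\mathbf g)=\sum_{i=1}^Cw_i\bar P_i\big[L_\Psi(\mathbf g,i)-L_\Psi(\mathbf g,\mathsf u)\big]+\widehat PL_\Psi(\mathbf g,\mathsf u).$$

Let $\mathbf g^*$ and $\widetilde{\mathbf g}$ be minimizers of $R_\Psi$ and $\widehat R_\Psi$ over $\mathcal G^{\mathcal I}$, respectively.

## 4 Our Approach

This section splits the risk into a linear and a nonlinear part, and gives one lemma for each.

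### 4.1 Splitting the Risk

We start from a known cancellation (du Plessis, Niu, and Sugiyama 2015; Zhang et al. 2020). Write $\ell_{\mathbf g}=L_\Psi(\mathbf g,\mathsf u)$.

**Proposition 1.** *Under Assumption 1, every $\mathbf g\in\mathcal G^{\mathcal I}$ satisfies*

$$R_\Psi(\mathbf g)-\widehat R_\Psi(\mathbf g)=\sum_{i=1}^Cw_i\langle g_{\mathsf u}-g_i,\ \mu_i-\bar\mu_i\rangle+(P-\widehat P)\ell_{\mathbf g}.$$

Thus the market enters only through the vectors $\mu_i-\bar\mu_i$, and the nonlinearity affects only the user's data.

### 4.2 Mimic Data

The weights of an RKME are arbitrary reals, so $\widetilde\mu_i$ need not be the KME of any distribution, as the usual herding rates require. We avoid this issue by comparing each herding step with the average over the raw data.

**Lemma 1.** *Let $\varepsilon_i=\|\widetilde\mu_i-\widehat\mu_i\|$. For every dataset $D_i$, we have $\varepsilon_i\le M^{-1/2}$ and*

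$$\|\bar\mu_i-\widehat\mu_i\|\le2\varepsilon_i+T_i^{-1/2}\le3M^{-1/2}.$$

Lemma 1 is deterministic, so the dependence among mimic points plays no role.

### 4.3 User's Data

The remaining task is uniform convergence. The next statement is classical, and our contribution is its proof.

**Lemma 2.** *Let $f:[-B,B]\to\mathbb R$ be $L$-Lipschitz, and let $\widehat P$ be the empirical distribution of $n$ i.i.d. points from $P$. Then*

$$\mathbb E\sup_{g\in\mathcal G}(\widehat P-P)(f\circ g)\le\frac{4LB}{\sqrt n}.$$

The idea is that $f_+(z)=Lz+f(z)$ and $f_-(z)=Lz-f(z)$ are both increasing. Take the function $g$ whose empirical $f_+$-value exceeds its expectation the most. Adding a sample can only raise this maximizer at that sample, so its $f_-$-value is biased upward as well. The bias for $f_+$ is therefore at most the bias for $f_++f_-=2Lz$, which is linear and is controlled by (2). A Poisson sample size makes this reasoning exact.

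## 5 Theoretical Analysis

In this section, we combine the two lemmas into the excess risk bound.

**Theorem 1.** *Suppose Assumption 1 holds and $k(x,x)\le1$ for all $x$. Suppose that, on $[-B,B]$, the loss $\psi$ is $L$-Lipschitz and takes values in an interval of length $B_\psi$. Let $\delta\in(0,1)$ and $\tau=\sqrt{2\log(1/\delta)}$. With probability at least $1-\delta$,*

$$R_\Psi(\widetilde{\mathbf g})-R_\Psi(\mathbf g^*)\le\frac{4B(1+\tau)}{\sqrt N}+\frac{(C+1)(4LB+B_\psi\tau)}{\sqrt{N_t}}+\frac{12B}{\sqrt M}.$$

Theorem 1 implies (1), and it shows that the factor $C+1$ is unnecessary in the $N^{-1/2}$ term. It holds in any dimension and for every empirical minimizer, with no smoothness or convexity required of $\psi$. The proof is in Appendix A.4.

**Remark 1.** The same proof allows the last term to be replaced by $4B\sum_iw_i(2\varepsilon_i+T_i^{-1/2})$, so any faster rate for the RKME carries over. If $\dim\mathcal H=d<\infty$, then $\widehat\mu_i$ is a linear combination of at most $d$ feature vectors, and $\varepsilon_i=0$ once $M\ge d$. With $T_i\ge N$, this recovers the raw-data rate noted in Remark 1 of Zhang et al. (2021).

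## 6 Related Work and Discussion

We first compare with earlier analyses and then credit the sources of our arguments.

**Related Analyses.** The selector and the bound (1) are due to Zhang et al. (2021). Their proof is deferred to an appendix that is absent from the proceedings version, and we have not seen it. Their text names the RKME convergence rate as its basis. The closest earlier results are the Rademacher-type bound of Zhang et al. (2020, Theorems 3 and 4) for raw data, and the herding-based analysis of Wu et al. (2020) without unseen jobs.

We therefore compare with the shortest proof we can assemble from the literature. For the user's data, it uses symmetrization and the Rademacher complexity of a kernel ball (Bartlett and Mendelson 2002). It also uses the contraction lemma (Ledoux and Talagrand 1991), in the short inductive form of Meir and Zhang (2003). For the mimic data, it uses conditional gradient rates (Bach, Lacoste-Julien, and Obozinski 2012). These must be adapted to a target with signed weights, a case studied by Kanagawa et al. (2016), whose result is the closest to Lemma 1.

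Our proof replaces the ghost sample, the random signs and the contraction induction by the comparison (5) and one Poisson average. It replaces conditional gradient theory by expanding one square. The price is a constant: the classical route gives Lemma 2 with 2 in place of 4.

**Related Techniques.** The bound on $\varepsilon_i$ is Maurey's sampling argument (Pisier 1981), and the herding recursion follows the pattern of the perceptron analysis (Novikoff 1962). In Lemma 2, the exchangeability step comes from algorithmic stability (Bousquet and Elisseeff 2002). Poisson sample sizes go back to Kac (1949), and the identity used in (6) is the one behind the method of Chen (1975). The monotone response of an optimizer is also a familiar device, used for example in online learning by Suggala and Netrapalli (2020). We are not aware of earlier work that combines these ideas to replace symmetrization and contraction.

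## 7 Conclusion

This paper gives a short proof of the excess risk bound for learnware with unseen jobs. Once the loss is made increasing, all three terms of the bound come from the variance identity (2). It would be interesting to know whether the monotonicity argument extends to multiclass losses that do not split over coordinates.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

The identity $\psi(z)-\psi(-z)=-z$ gives $L_\Psi(\mathbf g,i)=\ell_{\mathbf g}+g_{\mathsf u}-g_i$. By Assumption 1,

$$R_\Psi(\mathbf g)=\sum_{i=1}^Cw_i\langle g_{\mathsf u}-g_i,\mu_i\rangle+P\ell_{\mathbf g}.$$

By definition, $\widehat R_\Psi(\mathbf g)$ is the same expression with $\bar\mu_i$ and $\widehat P$ in place of $\mu_i$ and $P$. ∎

### A.2 Proof of Lemma 1

We drop the index $i$. By (2), the empirical KME of $M$ independent uniform draws from $D$ has mean squared distance at most $1/M$ from $\widehat\mu$. Every outcome is a feasible reduced set, so $\varepsilon\le M^{-1/2}$.

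Let $r_s=s\widetilde\mu-\sum_{j\le s}\phi(\widetilde x_j)$ and $v=r_{s-1}+\widetilde\mu$. By (4), $\widetilde x_s$ maximizes the function $v$. Hence $v(\widetilde x_s)$ is at least the average of $v$ over $D$, which is $\langle v,\widehat\mu\rangle$. It follows that

$$\|r_s\|^2=\|v-\phi(\widetilde x_s)\|^2\le\|v\|^2-2\langle v,\widehat\mu\rangle+1\le\|v-\widehat\mu\|^2+1\le(\|r_{s-1}\|+\varepsilon)^2+1.$$

Since $r_0=0$ and $(s\varepsilon+\sqrt{s-1})^2+1\le(s\varepsilon+\sqrt s)^2$, induction gives $\|r_s\|\le s\varepsilon+\sqrt s$. Therefore $\|\bar\mu-\widehat\mu\|\le\|r_T\|/T+\varepsilon\le2\varepsilon+T^{-1/2}$. The last inequality of the lemma follows from $T\ge M$. ∎

### A.3 Proof of Lemma 2

Subtracting a constant, we assume $f(0)=0$. It suffices to prove the bound for every constant larger than $L$, so we may assume that $f_\pm(z)=Lz\pm f(z)$ are strictly increasing. By separability and monotone convergence, we may replace $\mathcal G$ by a finite subset.

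Extend the sample to an infinite i.i.d. sequence. For $m\ge0$, put

$$\Delta_m(h)=\sum_{j\le m}h(x_j)-nPh,\qquad S_m=\sum_{j\le m}\phi(x_j)-n\mu_P.$$

The centering uses $n$ for every $m$, and $\Delta_m(g)=\langle g,S_m\rangle$ for $g\in\mathcal H$. Let $g^{(m)}$ maximize $\Delta_m(f_+\circ g)$ over $\mathcal G$, with ties broken in a fixed order. It is a symmetric function of $x_1,\dots,x_m$.

*Adding one sample.* For $m\ge1$, the optimality of $g^{(m)}$ for $\Delta_m$ and of $g^{(m-1)}$ for $\Delta_{m-1}$ gives

$$(\Delta_m-\Delta_{m-1})(f_+\circ g^{(m)})\ \ge\ (\Delta_m-\Delta_{m-1})(f_+\circ g^{(m-1)}). \tag{5}$$

This says that $f_+(g^{(m)}(x_m))\ge f_+(g^{(m-1)}(x_m))$. Both $f_+$ and $f_-$ are strictly increasing, so the same inequality holds for $f_-$.

*Averaging.* Let $a_m=\mathbb E\,P(f_-\circ g^{(m)})$, a bounded sequence, and set $a_{-1}=0$. By symmetry, and because $x_m$ is independent of $g^{(m-1)}$,

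$$\mathbb E\,\Delta_m(f_-\circ g^{(m)})=m\,\mathbb Ef_-\big(g^{(m)}(x_m)\big)-na_m\ \ge\ ma_{m-1}-na_m.$$

For $m=0$, the two ends are equal. Let $K\sim\mathrm{Poisson}(n)$ be independent of the sequence. Since $m\Pr(K=m)=n\Pr(K=m-1)$,

$$\mathbb E\,\Delta_K(f_-\circ g^{(K)})\ \ge\ \mathbb E[Ka_{K-1}-na_K]=0. \tag{6}$$

*Reducing to the kernel mean.* We have $f=f_+-Lz$ and $f_+=2Lz-f_-$. So for every $g\in\mathcal G$,

$$\Delta_K(f\circ g)\le\Delta_K(f_+\circ g^{(K)})-L\langle g,S_K\rangle=L\langle2g^{(K)}-g,S_K\rangle-\Delta_K(f_-\circ g^{(K)}).$$

Since $|f|\le LB$, changing $K$ to $n$ on the left costs at most $LB|K-n|$. Taking the maximum over $g$ and using (6) and (2),

$$\mathbb E\max_{g\in\mathcal G}\Delta_n(f\circ g)\le3LB\,\mathbb E\|S_K\|+LB\,\mathbb E|K-n|\le4LB\sqrt n.$$

Dividing by $n$ proves the lemma. ∎

### A.4 Proof of Theorem 1

Since $\widehat R_\Psi(\widetilde{\mathbf g})\le\widehat R_\Psi(\mathbf g^*)$, the excess risk is at most $(R_\Psi-\widehat R_\Psi)(\widetilde{\mathbf g})-(R_\Psi-\widehat R_\Psi)(\mathbf g^*)$. By Proposition 1, Cauchy–Schwarz, Lemma 1 and $\sum_iw_i\le1$, this is at most $12B/\sqrt M+Z$, where

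$$Z=4B\sum_{i=1}^Cw_i\|\mu_i-\widehat\mu_i\|+\sup_{\mathbf g\in\mathcal G^{\mathcal I}}(P-\widehat P)(\ell_{\mathbf g}-\ell_{\mathbf g^*}).$$

The term $(P-\widehat P)\ell_{\mathbf g^*}$ has mean zero. Apply (2) to each norm, and apply Lemma 2 with $f(z)=-\psi(\pm z)$ to each of the $C+1$ summands of $\ell_{\mathbf g}$. This gives

$$\mathbb EZ\le\frac{4B}{\sqrt N}+\frac{4(C+1)LB}{\sqrt{N_t}}.$$

Changing one point of $D_i$ moves $Z$ by at most $8Bw_i/N$. Changing one of the user's points moves it by at most $2(C+1)B_\psi/N_t$. The squares of these bounds sum to at most $64B^2/N+4(C+1)^2B_\psi^2/N_t$. By (3), with probability at least $1-\delta$,

$$Z\le\mathbb EZ+\tau\Big(\frac{4B}{\sqrt N}+\frac{(C+1)B_\psi}{\sqrt{N_t}}\Big).$$

Adding $12B/\sqrt M$ gives the stated bound. ∎
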